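# On the Optimality of Kernel Ridgeless Regression on Grids in Fixed Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beaglehole, Belkin and Pandit showed that interpolating noisy labels on a grid of the torus with a translation-invariant kernel is inconsistent, under assumptions on the kernel's spectrum. We ask how much of this lower bound survives without those assumptions. In dimension $d\ge2$, none of it does. For every Sobolev ball of smoothness $s>d/2$ there is a single real-analytic kernel, independent of the sample size $n$, whose interpolant attains the asymptotic minimax risk, including Pinsker's constant. In dimension one an analytic kernel can still be consistent, but a sieve argument shows that no kernel has a polynomial rate on all grids. For kernels whose spectrum lies between two power laws, the best possible exponent of $1/n$ is exactly $1-1/d$, and anisotropic Matérn kernels approach it.

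## 1. Introduction

An estimator overfits benignly if it fits noisy labels exactly and still converges to the regression function. Kernel interpolation can do this when the dimension grows with the sample size [11]. In fixed dimension, the results for standard kernels are negative [2, 4, 7, 10, 14].

Beaglehole, Belkin and Pandit [2] proved such a result in a model where the error can be computed exactly. The inputs form a grid of $n=N^d$ points on the torus, and the kernel is translation invariant. Their proof needs an assumption on the tail of the spectrum, which they interpret as a smoothness condition. Can it be removed? If not, must interpolation with a fixed kernel at least be less accurate than regularization?

We show that the answer depends on the dimension.

1. For $d\ge2$, interpolation with one fixed analytic kernel can be asymptotically as accurate over a Sobolev ball as the best of all estimators (Theorem 4.1).
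2. For $d=1$, an analytic kernel can be consistent (Theorem 4.2), but no kernel has a polynomial rate (Theorem 4.3).
3. For $d\ge 2$, simple kernels already have polynomial rates. In the plane, the spectrum $(1+k_1^4+k_2^2)^{-2}$ gives error $O(n^{-1/4})$. The best exponent for power-law spectra is $1-1/d$ (Theorem 4.4).

The mechanism is arithmetic. The interpolant divides each empirical Fourier coefficient among the frequencies of one residue class modulo $N$, in proportion to the spectrum. If $m$ has coprime coordinates, weight placed at $k+Dm$ competes with $k$ exactly when $N$ divides $D$. One spectrum can therefore shrink the frequency $k$ by a different amount at each resolution.

The difficulty is to stop this weight from competing with other low frequencies at other resolutions. This is possible for $d\ge2$, because the coordinates of a vector rarely share a large divisor. It is impossible for $d=1$, where any two frequencies $a\ne k$ collide at $N=|a-k|$.

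**Related work.** For random inputs, inconsistency was proved for the Laplace kernel in [14] and for other Sobolev kernels in [4, 7]. Li, Zhang and Lin [10] ruled out polynomial rates under random design for a class that includes Hölder translation-invariant kernels on the torus with power-law eigenvalues.

The closest positive result is due to Haas, Holzmüller, von Luxburg and Steinwart [7]. They add a narrow spike to a smooth kernel, a device also tried in [2], and obtain minimax rates up to logarithmic factors. Kur and Bizeul [9] describe a related renorming of Sobolev spaces. In [7] the height and width of the spike are retuned for every $n$, whereas our kernels do not change with $n$. Interpolating local estimators can be rate optimal [3, 5], but they are not minimum-norm interpolants. In linear regression, fixed covariances with barely summable eigenvalues can be benign [1]. The eigenvalues in Theorems 4.1 and 4.2 can decay faster than any power of the frequency.

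The view of benign overfitting as spreading noise over many aliases comes from Muthukumar et al. [12]. The filter we imitate is Pinsker's [13], and the collision count in our lower bounds is the one behind Gallagher's larger sieve [6]. Spectra like those of Theorem 4.4(b) are used as space–time covariance models [16].

## 2. Problem setup

**Notation.** As in [2], sequences are indexed with square brackets and $j=\sqrt{-1}$. The norm $\|\cdot\|$ is the $\ell^2$ norm for sequences, and the $L^2$ norm under the uniform probability measure for functions. For $k\in\mathbb Z^d$, let $|k|$ be the Euclidean norm, $\langle k\rangle=\max(1,|k|)$, and $\phi_k(x)=e^{jk\cdot x}$. Congruence and divisibility of vectors are coordinatewise. The unit ball of $\mathbb R^d$ has volume $v_d$. Constants $c,C>0$ may change from line to line.

**Nonparametric regression.** We observe $y_x=f^*(x)+\xi_x$ at $n$ fixed points of the torus $[-\pi,\pi)^d$. The noise is i.i.d. and centered, with variance $\sigma^2\in(0,\infty)$.

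**Kernel interpolation.** For a strictly positive definite kernel $K$, the minimum-norm interpolant is the unique function in the span of the representers $K(\cdot,x)$ that fits all labels. It is *weakly consistent* for $f^*$ if its expected squared $L^2$ error tends to zero.

## 3. Model

**Data design.** At resolution $N$ the inputs are the $n=N^d$ points of $X_N=\frac{2\pi}{N}\mathbb Z^d \bmod 2\pi$. For even $N$, the case treated in [2], this is their grid. All our lower bounds are proved along even $N$. We write $\hat f_N$ for the interpolant and
$$\mathrm{MSE}_N(f^*)=\mathbb E\,\|\hat f_N-f^*\|^2 .$$

**Translation-invariant kernels.** Throughout, a *kernel* is a function
$$K(x,x')=\sum_{k\in\mathbb Z^d}G[k]\,\phi_k(x-x'),\qquad G[k]=G[-k]>0,\qquad \sum_kG[k]<\infty .$$
It is real, continuous and strictly positive definite. Its spectrum $G$ does not depend on $N$.

**Target function.** Write $f^*=\sum_kV[k]\phi_k$. For $s>d/2$ and $B>0$, the Sobolev ball $\mathcal S(s,B)$ consists of the real functions with $\sum_k\langle k\rangle^{2s}|V[k]|^2\le B^2$. The condition $s>d/2$ makes point values well defined. Set
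$$R_N=\left(\frac{(d+s)(d+2s)B^2\,n}{d\,s\,v_d\,\sigma^2}\right)^{\frac1{2s+d}},\qquad \Pi_N=\Big(1+\frac{2s}d\Big)B^2R_N^{-2s}\asymp n^{-\frac{2s}{2s+d}}. \tag{1}$$

**Proposition 3.1 (Pinsker's bound).** *With Gaussian noise, every sequence of estimators has worst-case risk at least $(1-o(1))\Pi_N$ over $\mathcal S(s,B)$.*

Appendix A.5 deduces this classical fact from Pinsker's theorem.

## 4. Main result: Optimality of kernel interpolation

An *envelope* is any function $E:\mathbb Z^d\to(0,\infty)$. If $G\le E$ with $E[k]=e^{-|k|^2}$, then the kernel is entire and its RKHS is contained in that of a wrapped Gaussian kernel.

**Theorem 4.1 (One kernel attains the minimax risk).** *Let $d\ge2$, $s>d/2$ and $B,\sigma>0$, and let $E$ be an envelope. There is a kernel with $G\le E$ such that*
$$\sup_{f^*\in\mathcal S(s,B)}\mathrm{MSE}_N(f^*)=(1+o(1))\,\Pi_N\qquad(N\to\infty).$$
*It is weakly consistent for every continuous target.*

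*The same holds for $d=1$ if $N$ is restricted to integers whose prime factors lie in a prescribed finite set.*

On the circle, the situation changes once all resolutions are allowed.

**Theorem 4.2 (Consistency for $d=1$).** *Let $d=1$ and let $E$ be an envelope. There is a kernel with $G\le E$ that is weakly consistent for every continuous target and satisfies, for all $s>1/2$ and $B>0$,*
$$\sup_{f^*\in\mathcal S(s,B)}\mathrm{MSE}_N(f^*)\le(\log N)^{-2s+o(1)} .$$

**Theorem 4.3 (No polynomial rate for $d=1$).** *Let $d=1$, and let the target satisfy $|V[k]|\asymp\langle k\rangle^{-\beta}$ for some $\beta>1$. For every kernel and every $\epsilon>0$, there are infinitely many even $N$ with*
$$\mathrm{MSE}_N(f^*)\ge\exp\big(-(\log N)^\epsilon\big).$$

The function $x^2$ on $[-\pi,\pi)$ is such a target, and every Sobolev ball contains one. Hence **a single translation-invariant kernel can attain the minimax rate on all grids if and only if $d\ge2$.**

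Call a kernel *power-law* if $c\langle k\rangle^{-\gamma_1}\le G[k]\le C\langle k\rangle^{-\gamma_2}$ for some $\gamma_1,\gamma_2>0$.

**Theorem 4.4 (The exponent for power-law kernels).**

*(a) For every power-law kernel there are infinitely many even $N$ at which every continuous target has*
$$\mathrm{MSE}_N(f^*)\ge c\,\sigma^2\,n^{-(1-1/d)}(\log n)^{-5}.$$

*(b) Let $d\ge2$, $\alpha>d-1$ and $\nu>d/2$. Write $k=(k',k_d)$ with $k'\in\mathbb Z^{d-1}$. The power-law kernel*
$$G[k]=\big(1+|k'|^{2\alpha}+k_d^2\big)^{-\nu}$$
*is weakly consistent for every continuous target. For $d/2<s\le2\alpha\nu$,*
$$\sup_{f^*\in\mathcal S(s,B)}\mathrm{MSE}_N(f^*)=O\big(n^{-(1-1/d)(1-1/\alpha)}+n^{-2s/(\alpha d)}\big).$$

For a $C^\infty$ target we may take $s=2\alpha\nu$, which makes the second term negligible. Taking $\alpha$ large then shows that the exponent in (a) is sharp.

**Remark 4.5 (The assumptions of [2]).** Our consistent kernels lie outside the hypotheses of [2]. Theorem 4.2 shows that the spectral tail assumption there cannot be replaced by smoothness, even analyticity. In particular, it is not equivalent to square integrability of the derivative, as a remark in [2] suggests. Theorem 4.4(b) shows that their radial monotonicity condition cannot be relaxed to monotonicity in each $|k_i|$.

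**Remark 4.6 (Power laws do not suffice).** If $2s>d(d-1)$, the minimax exponent exceeds $1-1/d$, so no power-law kernel satisfies Theorem 4.1. For $d=2$ this covers every $s>1$.

To prove these results, we express the error through the share that each frequency holds in its residue class. The upper bounds design these shares for all $N$ at once. The lower bounds find resolutions at which many frequencies hold a large share.

## 5. Decomposition of the mean squared error

Define the mass of the class of $k$ and the *share* of $k$ by
$$S_N[k]=\sum_{m\in\mathbb Z^d}G[k+mN],\qquad W_N[k]=\frac{G[k]}{S_N[k]} .$$
Thus $S_N[k]$ is the $\ell^1$ norm of an $N$-hop subsequence of [2]. The shares in a class sum to one, so a class contributes at most its largest share to $\|W_N\|^2$. An *alias* of $k$ is a frequency $a\ne k$ with $a\equiv k \pmod N$.

Let $I_Nf$ be the interpolant of the noiseless values of $f$, extended linearly to complex $f$. The next lemma is a form of the computation in [2], with their approximation and noise-free errors merged into one term.

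**Lemma 5.1 (MSE decomposition).** *Let $\tilde y[k]=\frac1n\sum_{x\in X_N}y_x\overline{\phi_k(x)}$. Then $\hat f_N=\sum_kW_N[k]\,\tilde y[k]\,\phi_k$, and*
$$\mathrm{MSE}_N(f^*)=\|I_Nf^*-f^*\|^2+\mathcal E_N^{\rm noisy},\qquad \mathcal E_N^{\rm noisy}=\frac{\sigma^2}{n}\|W_N\|^2 .$$

*Proof.* The span of the representers consists of the functions whose Fourier series is $G$ times an $N$-periodic sequence. The displayed function has this form. Its coefficients over the class of $k$ sum to $\tilde y[k]$, so it interpolates the labels by discrete Fourier inversion. The noise part of $\tilde y[k]$ has mean zero and mean square $\sigma^2/n$. Parseval's theorem gives the decomposition. ∎

The next two lemmas are proved in Appendix B. Define
$$b_N[k]^2=\|I_N\phi_k-\phi_k\|^2=(1-W_N[k])^2+\sum_{a\text{ alias of }k}W_N[a]^2\le2(1-W_N[k])^2. \tag{2}$$
Let $\Gamma_N=\mathbb Z^d\cap(-N/2,N/2]^d$.

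**Lemma 5.2 (Bias).** *For every kernel:*

*(a) $\|I_Nf-f\|\to0$ for every continuous $f$.*

*(b) For $f\in\mathcal S(s,B)$,*
$$\|I_Nf-f\|\le B\max_{k\in\Gamma_N}\frac{b_N[k]}{\langle k\rangle^s}+C_{s,d}\,BN^{-s}.$$

By (a), the consistency claims in Section 4 follow once we show that $\mathcal E^{\rm noisy}_N\to0$.

**Lemma 5.3 (Sieve bound).** *For any kernel, list $\mathbb Z^d$ as $a_1,a_2,\dots$ in order of nonincreasing $G$, and put $H(Y)=\max_{i\le Y}|a_i|$. For infinitely many $Y$ there is an even $N\ge Y^{1/d}$ with*
$$\mathcal E_N^{\rm noisy}\ge\frac{c\,\sigma^2N^{1-d}}{\log(2H(Y))\,\log^4Y}.$$

## 6. Discussion and Outlook

In the model of [2] with $d\ge2$, translation invariance, smoothness and independence of the sample size do not together force any asymptotic loss in worst-case risk. A lower bound must use more information about how the spectrum is arranged on $\mathbb Z^d$.

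Theorem 4.1 is not a practical proposal. Its kernel depends on $s$ and $B/\sigma$, and it uses enormous frequencies. Our proofs also rely on the grid. By [10], the kernels of Theorem 4.4(b) have no polynomial rate on i.i.d. uniform inputs, so grids and random designs can behave differently even for simple kernels.

**The role of data dimension.** The construction needs the low frequencies to occupy a fraction of the residue classes that is summable over $N$. This fraction has order $N^{-2sd/(2s+d)}$. For $s>d/2$, it is summable exactly when $d\ge2$.

For $d=1$ we have shown that the optimal polynomial exponent is zero, but we have not determined the rate between Theorems 4.2 and 4.3. The question concerns sets of integers that occupy few classes modulo many primes, and is related to the sharpness of the larger sieve [15].

# Appendices

## A. Proof of main result (Theorem 4.1)

Let $\mathcal P$ be the set of all primes if $d\ge2$, and the prescribed finite set if $d=1$. Let $\mathcal N$ be the set of positive integers whose prime factors all lie in $\mathcal P$. By (1), $R_N=\kappa N^\theta$ for a constant $\kappa$ and $\theta=d/(2s+d)<1/2$. We use two facts.

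First,
$$\sum_{N\in\mathcal N}(R_N/N)^d<\infty. \tag{3}$$
For $d\ge2$ this holds because $d(1-\theta)>1$. For $d=1$ the sum is a constant times a finite Euler product.

Second, call $m\in\mathbb Z^d$ *primitive* if no prime of $\mathcal P$ divides it. For some $\delta>0$ and all large $T$, at least $\delta T^d$ vectors of $\{1,\dots,T\}^d$ are primitive. For $d\ge2$, at most $T^d\sum_{u\ge2}u^{-2}<\frac23T^d$ fail to be primitive. For $d=1$, take $m\equiv1$ modulo the product of the primes in $\mathcal P$.

The low frequencies at resolution $N$ are $\Lambda_N=\{k\in\mathbb Z^d:|k|\le2R_N\}$.

### A.1. Aliases at prescribed resolutions

**Lemma A.1.** *There is $N_0$ such that $4R_N\le N/2$ for $N\ge N_0$ and the following holds. For every $k\in\mathbb Z^d$ and integer $D\ge1$, there are infinitely many $a\in k+D\mathbb Z^d$, $a\neq k$, such that for all $N\in\mathcal N$ with $N\ge N_0$ and $k\in\Lambda_N$:*

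*(i) $a\equiv k\pmod N$ if and only if $N\mid D$;*

*(ii) if $\ell\in\Lambda_N\setminus\{k\}$ and $a\equiv \ell\pmod N$, then $a=\ell$.*

*Proof.* By (3), we can choose $N_0$ so that $4R_N\le N/2$ for $N\ge N_0$ and
$$\sum_{N\in\mathcal N,\ N\ge N_0}(24R_N/N)^d\le\delta/2 .$$
Consider $a=k+Dm$ with $m\in\{1,\dots,T\}^d$. For $N$ as in the statement, let $h=\gcd(N,D)$ and $u=N/h\in\mathcal N$.

We have $N\mid Dm$ if and only if $u\mid m$. For primitive $m$ this means $u=1$. So (i) holds for every primitive $m$.

Next we count the vectors $m$ that violate (ii) at $N$. The difference $\ell-k$ must be a nonzero multiple of $h$ of norm at most $4R_N$. Thus $h\le4R_N$, and there are at most $(8R_N/h+1)^d\le(12R_N/h)^d$ choices of $\ell$. Since $D/h$ is invertible modulo $u$, each choice determines $m$ modulo $u$. The number of violations is therefore at most
$$(12R_N/h)^d\,(T/u+1)^d\le(12R_N/N)^d\,(T+N)^d .$$

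A violation also requires $N\le|a-\ell|\le D\sqrt d\,T+N/2$, and so $N\le2D\sqrt d\,T$. We sum separately over $N\le T$ and $N>T$. The total number of violations is at most
$$\frac\delta2T^d+(1+2D\sqrt d)^d\,T^d\sum_{N\in\mathcal N,\ N>T}(12R_N/N)^d=\Big(\frac\delta2+o(1)\Big)T^d .$$
At least $(\delta/2-o(1))T^d$ primitive vectors remain. Let $T\to\infty$. ∎

### A.2. Construction of the kernel

Put $z_N[k]=(|k|/R_N)^s$. Pinsker's filter is $(1-z)_+=1/(1+z+z^2+\cdots)$. We will give the aliases of $k$ a relative mass close to $z+z^2+\cdots$. For $k\ne0$, define
$$L_k=\lceil e^{|k|}\rceil!\,,\qquad r_N[k]=\mathbf 1\{N\mid L_k\}\sum_{i=1}^{\lceil|k|\rceil}z_N[k]^i ,$$
and let $r_N[0]=0$. Note that
$$\frac{r_N[k]}{1+r_N[k]}\le z_N[k]. \tag{4}$$

**Weights.** For $\gamma>0$, Jordan's function $J_\gamma(e)=e^\gamma\prod_{p\mid e}(1-p^{-\gamma})$ is positive and satisfies $\sum_{e\mid q}J_\gamma(e)=q^\gamma$. Indeed, both sides are multiplicative in $q$, and the sum telescopes on prime powers. Hence, for all positive integers $N$ and $L$,
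$$\sum_{D:\ N\mid D\mid L}L^{-\gamma}J_\gamma(L/D)=\mathbf 1\{N\mid L\}\,N^{-\gamma}.$$
As a function of $N$, each $z_N[k]^i$ is a positive multiple of $N^{-\theta si}$. So for $k\ne0$ there are weights $\mu_k(D)=\mu_{-k}(D)>0$, indexed by $D\mid L_k$, such that
$$\sum_{D:\ N\mid D\mid L_k}\mu_k(D)=r_N[k]\qquad\text{for all }N\ge1. \tag{5}$$

**Packets.** Enumerate the pairs $(\{k,-k\},D)$ with $k\ne0$ and $D\mid L_k$ by $t=1,2,\dots$. For the $t$-th pair, choose a set $C_{k,D}$ of $4^t$ vectors from Lemma A.1 that are all congruent modulo $(2^{2^t})!$. This is possible by the pigeonhole principle. Put $C_{-k,D}=-C_{k,D}$, which satisfies the lemma for $-k$. We call these sets *packets*.

Define the finitely supported sequences
$$F_0=\mathbf 1_{\{0\}},\qquad F_k=\mathbf 1_{\{k\}}+\sum_{D\mid L_k}\frac{\mu_k(D)}{|C_{k,D}|}\,\mathbf 1_{C_{k,D}} .$$

**Spectrum.** Choose positive numbers $e_0,e_1,\dots$ successively, so small that $Z_q=e_q\sum_{|k|^2=q}F_k$ satisfies
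$$Z_q\le2^{-q-1}E\ \text{ pointwise},\qquad \|Z_q\|_1\le2^{-q}\min_{q'<q}e_{q'}\quad(q\ge1). \tag{6}$$
The first condition is imposed for $q=0$ too. With $\varepsilon_k=e_{|k|^2}$, set
$$G=\sum_{q\ge0}Z_q=\sum_k\varepsilon_kF_k .$$
This sequence is positive, even, summable and bounded by $E$.

The packets $C_{k,D}$ with $N\mid D$ lie in the class of $k$. So (5) gives
$$S_N[k]\ge\varepsilon_k(1+r_N[k])\qquad\text{for all }k,N. \tag{7}$$

### A.3. Noisy estimation error

Dividing the definition of $G$ by $S_N$ writes $W_N$ as the sequence $U[k]=\varepsilon_k/S_N[k]$ plus one nonnegative sequence per packet.

Consider a packet of index $t$.

- If $N\le2^{2^t}$, the packet lies in one class. Its sequence is then constant on $4^t$ points and has sum at most one, so its norm is at most $2^{-t}$.
- Otherwise $2^t<\log_2N$. The entries are at most one, so the norm is at most $2^t$.

There are two packets per index, and the triangle inequality gives
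$$\|W_N\|\le\|U\|+2+4\log_2N .$$

Fix an integer $I\ge1$ and let $N\ge e^I$. If $|k|\ge\log N$, then $N\mid L_k$ and $\lceil|k|\rceil\ge I$. By (7),
$$\|U\|^2\le O(\log^dN)+\sum_kw_I(k/R_N),\qquad w_I(u)=\Big(1+\sum_{i=1}^I|u|^{si}\Big)^{-2}.$$
The function $w_I$ is continuous and radially decreasing, and it is integrable because $2s>d$. Hence the last sum is $(1+o(1))R_N^d\int w_I$. By dominated convergence, as $I\to\infty$,
$$\int w_I\to\int(1-|u|^s)_+^2\,du=\frac{2s^2v_d}{(d+s)(d+2s)} .$$
Since $R_N$ grows polynomially, the logarithmic terms are negligible. Using (1),
$$\mathcal E_N^{\rm noisy}\le(1+o(1))\,\frac{\sigma^2R_N^d}{n}\cdot\frac{2s^2v_d}{(d+s)(d+2s)}=(1+o(1))\,\frac{2s}d\,B^2R_N^{-2s}. \tag{8}$$

### A.4. Bias

Let $N\in\mathcal N$ with $N\ge N_0$. We claim that
$$\sup_k\,b_N[k]/\langle k\rangle^s\le(1+o(1))R_N^{-s}. \tag{9}$$
For $k\notin\Lambda_N$ this follows from $b_N[k]\le\sqrt2\le2^s$ and $|k|>2R_N$.

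Now let $k\in\Lambda_N$. We determine which terms $\varepsilon_\ell F_\ell$ put mass on the aliases of $k$.

- **The terms $\ell\in\Lambda_N\setminus\{k\}$ contribute nothing.** We have $\ell\not\equiv k$, since $0<|\ell-k|<N$. By Lemma A.1(ii) applied to $\ell$, a point of a packet of $\ell$ that is congruent to $k$ must equal $k$.
- **The term $\ell=k$ contributes exactly the packets with $N\mid D$,** by Lemma A.1(i). By (5), their total mass is $\varepsilon_kr_N[k]$. Their $\ell^2$ norm is at most $\tau_N\varepsilon_kr_N[k]$, where $\tau_N$ is the supremum of $|C_{\ell,D}|^{-1/2}$ over all packets with $D\ge N$. Each fixed packet eventually drops out of this supremum, so $\tau_N\to0$.
- **The terms $\ell\notin\Lambda_N$ have total mass at most $\eta_N\varepsilon_k$,** where $\eta_N=2^{1-4R_N^2}$. This follows from (6).

Divide by $S_N[k]$ and apply (7) and (4). This gives
$$1-W_N[k]\le z_N[k]+\eta_N,\qquad\Big(\sum_{a\text{ alias of }k}W_N[a]^2\Big)^{1/2}\le\tau_Nz_N[k]+\eta_N .$$
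Thus $b_N[k]\le(1+\tau_N)(|k|/R_N)^s+2\eta_N$, which proves (9).

Since $R_N=o(N)$, Lemma 5.2(b) bounds the squared bias by $(1+o(1))B^2R_N^{-2s}$, uniformly over $\mathcal S(s,B)$. Adding (8) gives the upper bound $(1+o(1))\Pi_N$.

By Lemma 5.1, the MSE depends on the noise only through $\sigma^2$. So Proposition 3.1 supplies the matching lower bound for every noise distribution. Consistency follows from (8) and Lemma 5.2(a). ∎

### A.5. Proof of Proposition 3.1

Pinsker's theorem [13; 8, Chapter 5] states the following. Suppose real coefficients $\vartheta_i$ are observed with independent centered Gaussian errors of variance $\sigma^2/n$, and let $0<w_i\uparrow\infty$. As $n\to\infty$, the minimax squared $\ell^2$ risk over $\sum_i w_i^2\vartheta_i^2\le B^2$ is asymptotic to
$$\frac{\sigma^2}n\sum_i(1-w_i/\omega)_+,\qquad\text{where }\omega\text{ solves }\ \frac{\sigma^2}n\sum_iw_i(\omega-w_i)_+=B^2 .$$

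Apply this in the real trigonometric basis with weights $\langle k\rangle^s$. Riemann sums give $\omega\sim R_N^s$, and a risk asymptotic to $\frac{\sigma^2}nR_N^d\,\frac{s\,v_d}{d+s}=\Pi_N$.

Restricting the ball to frequencies $|k|<N/2$ lowers this minimax risk by at most $B^2(N/2)^{-2s}=o(\Pi_N)$. The basis functions with these frequencies are orthonormal under the empirical measure of $X_N$. For the restricted ball, the grid data are therefore equivalent to the sequence observations. ∎

## B. Proofs of Lemmas 5.2 and 5.3

### B.1. Bias: Proof of Lemma 5.2

Let $\tilde f$ be the discrete Fourier transform of $f$, as in Lemma 5.1. The squared shares in a class sum to at most one, so
$$\|I_Nf\|^2\le\sum_{\ell\in\Gamma_N}|\tilde f[\ell]|^2=\frac1n\sum_{x\in X_N}|f(x)|^2. \tag{10}$$

(a) For fixed $k$, summability of $G$ gives $W_N[k]\to1$. By (2), the claim holds for trigonometric polynomials. These are uniformly dense in the continuous functions, and (10) gives $\|I_Nf\|\le\|f\|_\infty$. The claim follows.

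(b) Write $f=f_1+f_2$, where $f_1$ contains the frequencies in $\Gamma_N$. The functions $I_N\phi_k-\phi_k$ for $k\in\Gamma_N$ have disjoint spectra. Therefore
$$\|I_Nf_1-f_1\|^2=\sum_{k\in\Gamma_N}|V[k]|^2\,b_N[k]^2\le B^2\max_{k\in\Gamma_N}\frac{b_N[k]^2}{\langle k\rangle^{2s}} .$$
For $\ell\in\Gamma_N$ we have $|\ell+mN|\ge N|m|/2$. Hence $\|f_2\|\le B(N/2)^{-s}$. By (10) and Cauchy–Schwarz,
$$\|I_Nf_2\|^2\le\sum_{\ell\in\Gamma_N}\Big|\sum_{m\ne0}V[\ell+mN]\Big|^2\le B^2(N/2)^{-2s}\sum_{m\ne0}|m|^{-2s}.$$
The last series converges because $2s>d$. ∎

### B.2. Sieve bound: Proof of Lemma 5.3

Let $\lambda_i=G[a_i]$ and $T_Y=\sum_{i>Y}\lambda_i$. Since $\lambda_Y/T_Y\ge\log(T_{Y-1}/T_Y)$ and $T_Y\to0$, the series $\sum_Y\lambda_Y/T_Y$ diverges. The series $\sum_{Y\ge2} 1/(Y\log^2Y)$ converges, so infinitely many $Y$ satisfy
$$T_Y\le Y\lambda_Y\log^2Y. \tag{11}$$
Fix a large such $Y$, and write $H=H(Y)$.

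For a prime $p$, let $\chi(p)$ count the ordered pairs of distinct indices $i,i'\le Y$ with $a_i\equiv a_{i'}\pmod p$. The product of the primes dividing $a_i-a_{i'}$ is at most $2H$. Hence
$$\sum_p\chi(p)\log p\le Y^2\log(2H).$$
Take $P=4Y\log(2H)$. Chebyshev's bound $\sum_{p\le P}\log p\ge P/2$, valid for large $P$, yields a prime $p\le P$ with $\chi(p)\le Y/2$.

At least $Y/2$ of the frequencies $a_1,\dots,a_Y$ are then congruent modulo $p$ to no other member of this list. In particular $p^d\ge Y/2$. Put $N=2p$, so that
$$Y^{1/d}\le N\le8Y\log(2H).$$

These frequencies lie in distinct classes modulo $N$, and all their aliases have index above $Y$. Their alias masses therefore sum to at most $T_Y$. At most $Y/4$ of them can have alias mass above $4T_Y/Y$. By (11), each of the others has share at least $(1+4\log^2Y)^{-1}$. Consequently
$$\mathcal E_N^{\rm noisy}\ge\frac{\sigma^2}{N^d}\cdot\frac{Y}{4(1+4\log^2Y)^2}.$$
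Substituting $Y\ge N/(8\log(2H))$ finishes the proof. ∎

## C. Results for $d=1$

### C.1. Proof of Theorem 4.2

For $k\ge1$, let
$$m_k=\big\lceil e^{\sqrt{\log k}}\big\rceil,\qquad Q_k=km_k^2,\qquad C_k=\{k+i\cdot Q_k!:\ 0\le i<m_k\}.$$
Put $C_{-k}=-C_k$ and $C_0=\{0\}$. Set $Z_q=e_q\sum_{|k|=q}\mathbf 1_{C_k}$, with $e_q>0$ chosen successively to satisfy (6). Then $G=\sum_qZ_q$ is positive, even, summable and bounded by $E$.

**Noisy estimation error.** Let $k_*$ be the largest $k$ with $Q_k<N$, and write $m_*=m_{k_*}$. The sets $C_k$ with $|k|\le k_*$ contain at most $3k_*m_*\le3N/m_*$ points. They meet at most this many classes, and each class contributes at most one to $\|W_N\|^2$.

Every other $C_k$ lies in a single class and has at least $m_*$ points. On each remaining class, $G$ is therefore a positive combination of indicators of sets with at least $m_*$ points. Every share in such a class is at most $1/m_*$.

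Thus $\mathcal E_N^{\rm noisy}\le4\sigma^2/m_*$. Since $Q_k=k^{1+o(1)}$, we have $m_*\ge\exp(\frac12\sqrt{\log N})$ for large $N$. This error decays faster than every power of $1/\log N$.

**Bias.** Let $J$ be the largest index with $\max C_J<N/2$. Since $\log\max C_k=k^{1+o(1)}$, we have $J=(\log N)^{1-o(1)}$.

If $|k|\le J$, every alias of $k$ has absolute value above $N/2$. It can therefore receive mass only from the $Z_q$ with $q>J$. By (6), $1-W_N[k]\le2^{-J}$. If $|k|>J$, we use $b_N[k]\le\sqrt2$. Lemma 5.2(b) bounds the squared bias by
$$CB^2\big(4^{-J}+J^{-2s}+N^{-2s}\big)=(\log N)^{-2s+o(1)}. \qquad∎$$

### C.2. Proof of Theorem 4.3

We may assume $\epsilon<1$. Suppose that $\mathrm{MSE}_N(f^*)<\exp(-(\log N)^\epsilon)$ for all large even $N$. We first show that, for all large $Y$,
$$\log H(Y)\le C(\log Y)^{1/\epsilon}. \tag{12}$$

Write $H=H(Y)$. The bound is immediate if $H\le Y^2$, so assume $H>Y^2$. Choose $a\in\{a_1,\dots,a_Y\}$ with $|a|=H$.

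Exactly $Y+1$ integers in $[1,2Y+2]$ have the parity of $a$. One of them, say $k$, is not among $a_1,\dots,a_Y$, and so $G[k]\le G[a]$. The resolution $N=|a-k|$ is even and at least $H/2$. At this resolution $a$ is an alias of $k$, which gives $W_N[k]\le1/2$.

The $k$-th Fourier coefficient of $f^*-I_Nf^*$ is
$$(1-W_N[k])\,V[k]-W_N[k]\sum_{m\ne0}V[k+mN].$$
The first term has modulus at least $cY^{-\beta}$. The second is $O(N^{-\beta})=O(Y^{-2\beta})$. Hence, for large $Y$,
$$cY^{-2\beta}\le\mathrm{MSE}_N(f^*)<\exp\big(-(\log(H/2))^\epsilon\big),$$
which proves (12).

Lemma 5.3 and (12) now give arbitrarily large $Y$, and even $N\ge Y$, with
$$\mathrm{MSE}_N(f^*)\ge c(\log Y)^{-4-1/\epsilon}\ge c(\log N)^{-4-1/\epsilon}.$$
This contradicts the assumed upper bound. ∎

## D. Power-law kernels: Proof of Theorem 4.4

**Part (a).** At least $Y$ frequencies have norm at most $Y$, so $G[a_Y]\ge cY^{-\gamma_1}$. Some $a_i$ with $i\le Y$ has norm $H(Y)$, so $G[a_Y]\le CH(Y)^{-\gamma_2}$. Thus $\log(2H(Y))=O(\log Y)$. Apply Lemma 5.3, and use $Y\le n$ and $N^{1-d}=n^{-(1-1/d)}$.

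**Part (b).** Since $\alpha>1$,
$$3^{-\nu}\langle k\rangle^{-2\alpha\nu}\le G[k]\le C\langle k\rangle^{-2\nu}. \tag{13}$$
As $2\nu>d$, this defines a power-law kernel.

*Noisy estimation error.* Let $\ell=(\ell',\ell_d)\in\Gamma_N$ and $k\equiv\ell\pmod N$. Then $|k'|\ge|\ell'|$. For every integer $i$ with $|i|\le|\ell'|^\alpha/N$,
$$1+|k'|^{2\alpha}+(k_d+iN)^2\le3\big(1+|k'|^{2\alpha}+k_d^2\big).$$
There are at least $|\ell'|^\alpha/N$ such integers. Each gives a frequency in the class of $k$ with weight at least $3^{-\nu}G[k]$. Every share in the class of $\ell$ is therefore at most $\min(1,3^\nu N|\ell'|^{-\alpha})$.

Sum over the $N$ values of $\ell_d$ and over $\ell'$. Since $\alpha>d-1$,
$$\|W_N\|^2\le N\sum_{\ell'\in\mathbb Z^{d-1}}\min\big(1,3^\nu N|\ell'|^{-\alpha}\big)=O\big(N^{1+(d-1)/\alpha}\big).$$
Hence $\mathcal E_N^{\rm noisy}=O\big(n^{-(1-1/d)(1-1/\alpha)}\big)$.

*Bias.* Let $k\in\Gamma_N$. By (13), the aliases of $k$ have total mass at most $C\sum_{m\ne0}(N|m|/2)^{-2\nu}=O(N^{-2\nu})$. Using (13) again, together with $s\le2\alpha\nu$,
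$$1-W_N[k]\le C\min\big(1,(\langle k\rangle N^{-1/\alpha})^{2\alpha\nu}\big)\le C\langle k\rangle^sN^{-s/\alpha}.$$
By (2) and Lemma 5.2(b), the squared bias is $O(N^{-2s/\alpha})=O(n^{-2s/(\alpha d)})$. ∎
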